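\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newcommand{\into}{\mathrel{{*}\!{\rightarrow}}}
\newcommand{\Search}{\textsc{Search}}

\title{p-m-Separation: Reading Independence from Partially Oriented Graphs\\
with Hidden and Selection Variables in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K{\l}opotek \cite{Klopotek} proposed p-d-separation as a way of reading the
independences of a directed acyclic graph from a partially oriented graph
(pog) in which edge orientations have been propagated. He asked for an
extension to networks with hidden variables.

This paper gives such an extension, called p-m-separation. It admits hidden
variables and selection bias, and it needs no propagation of orientations. We
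prove that it is equivalent to m-separation in an ancestral graph as soon as
the pog shows the arrowheads inside the minimal collider paths. For directed
acyclic graphs these are just the unshielded colliders. The criterion also
repairs the original one, which fails on a four-node example.

We then give a deterministic algorithm that decides p-m-separation in time
$O((n+m)\log n)$ for a pog with $n$ nodes and $m$ edges. In contrast,
completing the orientation of the same pog, or constructing a single member
of its equivalence class, is shown to be at least as hard as triangle
detection, even when a member is guaranteed to exist.
\end{abstract}

\section{Introduction}

Observational data usually determine a causal network only up to Markov
equivalence. Independence tests show which variables are adjacent and where
certain edges meet head-to-head. The other orientations have to be deduced or
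left open.

How much of this deduction is needed before the graph can answer further
questions about independence?

For directed acyclic graphs (dags), the adjacencies and the unshielded
colliders determine all independences. This was conjectured by Spirtes,
Glymour and Scheines \cite{SGS} and follows from a theorem of Verma and Pearl
\cite{VP}. The usual ways of reading the independences nevertheless start by
orienting more edges. K{\l}opotek's p-d-separation \cite{Klopotek} is applied
after three propagation principles. The criterion of Henckel, Perkovi\'c and
Maathuis \cite{HPM} is stated for graphs closed under Meek's rules
\cite{Meek}. One may also construct a whole dag \cite{DT}, for which
Wien\"obst, Bannach and Li\'skiewicz \cite{WBL} gave an $O(n^3)$ algorithm.

With hidden variables and selection bias, dags are replaced by maximal
ancestral graphs (mags) \cite{RS}. Their equivalence classes are determined by
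the minimal collider paths \cite{ZZL}; see \cite{ARS,VenP} for related
characterizations. Separation has been studied in joined graphs \cite{AR} and
in partial ancestral graphs \cite{ZhangJMLR,PTKM}, and causal reasoning with
the latter has recently been extended to selection bias \cite{CM}. The
complete partial ancestral graph is obtained by ten orientation rules
\cite{ZhangAI}. Once a member of the class has been selected, a separation
query takes linear time \cite{ZLT}. With arbitrary background knowledge,
complete orientation is NP-hard \cite{NP}.

We show that the orientation stage can be omitted, and that omitting it saves
work. There are three results.
\begin{enumerate}
\item A graphical criterion gives exactly the m-separations of an ancestral
graph from its adjacencies and any set of correct arrowheads that includes
those inside minimal collider paths (Theorem~\ref{criterion}).
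\item This criterion can be decided in time $O((n+m)\log n)$
(Theorem~\ref{fast}).
\item A method that first completes the orientation, or selects a mag, solves
a problem at least as hard as triangle detection (Theorem~\ref{hard}).
\end{enumerate}
To our knowledge, no near-linear algorithm for this problem was known in the
presence of hidden variables.

\section{A review of m-separation and the properties we need}

We follow Richardson and Spirtes \cite{RS}. Graphs are simple, and their edges
have the forms $u\to v$, $u\leftrightarrow v$ and $u-v$. Each end of an edge
is an \emph{arrowhead} or a \emph{tail}. We write $u\into v$ for an edge with
an arrowhead at $v$, and $N[v]$ for the set consisting of $v$ and its
neighbours.

\begin{df}
A node $u$ is \emph{anterior} to $v$ if some path from $u$ to $v$, possibly of
length zero, leaves each of its nodes by a tail. A graph is \emph{ancestral}
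if, whenever $u\into v$, the node $v$ is not anterior to $u$ and meets no
undirected edge.
\end{df}

Thus an anterior path that starts at a node having an arrowhead is a directed
path.

\begin{df}
An inner node of a path is a \emph{collider} if both path edges have an
arrowhead at it. Let $J,K,L$ be disjoint sets of nodes. Then $J$ and $K$ are
\emph{m-separated} by $L$ in $M$, written $I(J,K|L)_M$, if every path from $J$
to $K$ has a non-collider in $L$ or a collider with no descendant in $L$. A
node counts as its own descendant.
\end{df}

For a dag this is d-separation. An ancestral graph is a \emph{mag} if any two
non-adjacent nodes are m-separated by some set. Two graphs are \emph{Markov
equivalent} if they have the same m-separations.

\begin{df}
A \emph{collider path} is a path all of whose inner nodes are colliders. A
single edge is included. It is \emph{minimal} if no proper subsequence with
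the same end nodes is a collider path.
\end{df}

The minimal collider paths with three nodes are the unshielded colliders. An
ancestral graph is a mag if and only if no two non-adjacent nodes are joined
by a collider path on which every inner node is an ancestor of an end node
\cite[Theorem 4.2]{RS}.

For given $J,K,L$ we put $S=J\cup K\cup L$, and we let $A$ be the set of nodes
anterior in $M$ to some node of $S$.

\begin{thm}[{\cite[Theorem 3.18]{RS}}]\label{aug}
In an ancestral graph $M$, the statement $I(J,K|L)_M$ fails if and only if
there is a sequence of nodes of $A\setminus L$, leading from $J$ to $K$, in
which consecutive nodes are joined by a collider path within $A$.
\end{thm}

\begin{thm}[\cite{ZZL}]\label{zzl}
Two mags are Markov equivalent if and only if they have the same adjacencies
and the same minimal collider paths.
\end{thm}

\section{The p-d-separation theorem and the problem of hidden variables}

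In \cite{Klopotek}, Principle I supplies the adjacencies of a dag and
Principle II its unshielded colliders. Principles II$^c$, IV and V then
propagate orientations. Two consecutive edges of a trail are called
\emph{bridged} if their outer ends are adjacent. The central theorem of that
paper asserts that d-connection is equivalent to the existence, in the
resulting pog, of an active trail without bridged edges.

Read literally, this needs a correction. Consider the dag
\[
 w\to x\leftarrow y,\qquad x\to z\leftarrow y,
\]
which the principles orient completely, and let $L=\{x\}$. The only active
trail from $w$ to $z$ is $w,x,y,z$. Its last two edges are bridged, so the
criterion reports an independence that does not hold. We shall avoid this by
making the notion of a bridge depend on $L$.

The closing section of \cite{Klopotek} asks for a version of p-d-separation
under causal insufficiency. Theorem~\ref{zzl} indicates what should replace
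Principle II.

\begin{df}
A \emph{pog of} an ancestral graph $M$ is a graph $H$ on the same nodes in
which some edge ends are \emph{marked}. Every marked end must be an arrowhead
of $M$, and the following principles must hold.

\smallskip\noindent
\textbf{Principle I:} $H$ and $M$ have the same adjacencies.

\smallskip\noindent
\textbf{Principle II$^*$:} On each minimal collider path of $M$, both
arrowheads at each inner node are marked.

\smallskip\noindent
The pog with no further marks is the \emph{pattern} of $M$.
\end{df}

An unmarked end may be a tail or an arrowhead of $M$. For a dag, Principle
II$^*$ is Principle II. Equivalent mags have the same pattern. A complete
partial ancestral graph gives a pog when its tails are ignored, and a pog
remains a pog when correct arrowheads are added from background knowledge.

From now on $H$ is a pog of an ancestral graph $M$, which need not be maximal.
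Arrows, arrowheads and tails always refer to the unknown graph $M$. Marks
refer to the given graph $H$. A collider path is \emph{marked} if its
arrowheads at inner nodes are marked. It leads \emph{into} its last node if
the end at that node is marked as well. We use three facts.

\begin{itemize}
\item[(F1)] If distinct nodes are joined by a walk on which every inner
occurrence of a node is a collider, then they are joined by a marked collider
path whose inner nodes are inner nodes of that walk.
\item[(F2)] Let $x\into u$, and let $t\notin N[x]$ be a neighbour of $u$. If
the edge $ut$ is unmarked at $u$, then $u\to t$.
\item[(F3)] Let $x\into u\to t$, with $x$ and $t$ adjacent. Then $x\into t$.
If moreover $x\to u$, then $x\to t$.
\end{itemize}

For (F1), cut out closed subwalks, pass to a minimal subsequence and apply
Principle II$^*$. In (F2), an arrowhead at $u$ would belong to an unshielded
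collider and so be marked, and the edge cannot be undirected. In (F3), a tail
at $t$ would make $u$ anterior to $x$. If $x\to u$, then $x$ is anterior to
$t$, which excludes an arrowhead at $x$.

\section{From the problem to a theorem}

We first define the criterion. All its notions refer to $H$ alone.

\begin{df}
A \emph{link} is a marked collider path between two distinct nodes outside
$L$, all of whose inner nodes are in $L$. Its end nodes are said to be
\emph{linked}. We write $x\Rightarrow u$ if some link from $x$ leads into $u$.
\end{df}

In particular, adjacent nodes outside $L$ are linked.

\begin{df}
A \emph{p-trail} is a sequence $x_0,\dots,x_k$ in which consecutive nodes are
linked. It is \emph{minimal} if $x_{i-1}$ and $x_{i+1}$ are distinct and not
linked, for $0<i<k$. The node $x_i$ is \emph{head-to-head} if
$x_{i-1}\Rightarrow x_i$ and $x_{i+1}\Rightarrow x_i$.
\end{df}

\begin{df}
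Let $\alpha=(w_0,\dots,w_r)$ be a marked collider path into $u=w_r$. A node
$t$ is an \emph{exit} of $\alpha$ if there is a $j<r$ such that $w_j\notin
N[t]$ and, for $j<i\le r$, the edge $w_it$ exists and is unmarked at $w_i$.

A \emph{p-descendant} of $\alpha$ is the last node of a path
$u=c_0,c_1,\dots,c_s$, $s\ge1$, such that $c_1$ is an exit of $\alpha$ and,
for $0<i<s$, the edge $c_ic_{i+1}$ is unmarked at $c_i$ and $c_{i+1}\notin
N[c_{i-1}]$.
\end{df}

Exits are a variant of the discriminating paths of \cite{ARS,ZhangAI} in which
no tails need to be known.

\begin{df}
A p-trail is \emph{active} if, for each head-to-head node $x_i$, some link
from $x_{i-1}$ or $x_{i+1}$ into $x_i$ has a p-descendant in $S$. We say that
$L$ \emph{p-m-separates} $J$ from $K$, and write $I(J,K|L)_H$, if no minimal
p-trail from $J$ to $K$ is active.
\end{df}

In the example of Section 3, the nodes $w$ and $y$ are linked through $x$, and
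$w,y,z$ is an active minimal p-trail.

\begin{lem}\label{inA}
$I(J,K|L)_M$ fails if and only if some p-trail from $J$ to $K$ lies in $A$.
\end{lem}

\begin{proof}
Cut the collider paths of Theorem~\ref{aug} at their nodes outside $L$ and
apply (F1) to the pieces. Conversely, a link between nodes of $A$ is a
collider path within $A$, because $L\subseteq A$.
\end{proof}

\begin{lem}\label{step}
Let $x,y,z$ be a minimal p-trail on which $y$ is not head-to-head. If $x\in A$
or $x\to y$, then $y\in A$ or $y\to z$.
\end{lem}

\begin{proof}
Suppose $y\notin A$. A link with a tail at $y$ must then be a single edge to a
node outside $A$. So, under either hypothesis, some link between $x$ and $y$
has an arrowhead at $y$.

Suppose a link between $z$ and $y$ also had an arrowhead at $y$. By (F1) there
would be a marked collider path from $x$ to $z$ with inner nodes in
$L\cup\{y\}$. It would contain $y$, as $x$ and $z$ are not linked, and $y$
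would be head-to-head. Hence $y$ and $z$ are joined by an edge with a tail at
$y$. Since $y$ has an arrowhead, this edge is $y\to z$.
\end{proof}

\begin{lem}\label{exit}
\begin{itemize}
\item[(a)] If $t$ is an exit of a marked collider path into $u$, then $u\to
t$.
\item[(b)] Let $x,z$ be distinct and not linked, and let $\alpha,\beta$ be
links into $u$ from $x$ and $z$ respectively. Suppose that $u\to t$ and that
$t$ is an exit of neither link. Then $t\notin L$, $x\Rightarrow t$, and there
is a link from $z$ into $t$ whose inner nodes are inner nodes of $\beta$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Take $j$ as in the definition of an exit. If the edge $ut$ had an
arrowhead at $u$, then $w_j,\dots,w_r,t$ would be a collider path between
non-adjacent nodes. By (F1), some edge $w_it$ with $i>j$ would be marked at
$w_i$, a contradiction. So the edge has a tail at $u$. It is directed because
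$u$ has an arrowhead.

(b) Write $\alpha=(w_0,\dots,w_r)$. Let $i\ge0$ be least such that
$w_{i+1},\dots,w_r$ are all parents of $t$; then $i<r$. Since $w_i\into
w_{i+1}\to t$, we have $w_i\ne t$. Tails are unmarked and $t$ is not an exit,
so $w_i$ is adjacent to $t$. By (F3), $w_i\into t$. If $i>0$, the choice of
$i$ gives $w_i\leftrightarrow t$. Thus $w_0,\dots,w_i,t$ is a walk whose inner
nodes are colliders and which ends with an arrowhead at $t$.

Do the same for $\beta$ and join the two walks. By (F1) there is a marked
collider path from $x$ to $z$ whose inner nodes, other than $t$, are inner
nodes of $\alpha$ or $\beta$. It is not a link, so $t$ is one of its inner
nodes and $t\notin L$. It therefore consists of two links into $t$. The one
from $z$ contains no inner node of $\alpha$, for otherwise $x$ and $z$ would
be linked.
\end{proof}

We can now prove the equivalence.

\begin{thm}\label{criterion}
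Let $H$ be any pog of an ancestral graph $M$, and let $J,K,L$ be disjoint sets
of nodes. Then $I(J,K|L)_H$ if and only if $I(J,K|L)_M$.
\end{thm}

\begin{proof}
Let $x_0,\dots,x_k$ be an active minimal p-trail from $J$ to $K$. By
Lemma~\ref{exit}(a) and (F2), a path to a p-descendant is directed. So every
head-to-head node is in $A$. Starting from $x_0\in A$, and using
Lemma~\ref{step} at the other inner nodes, we find that $x_i\in A$ or $x_i\to
x_{i+1}$ for every $i<k$. As $x_k\in A$, the whole p-trail lies in $A$, and
Lemma~\ref{inA} applies.

Conversely, suppose that $I(J,K|L)_M$ fails. For $v\in A$ let $d(v)$ be the
length of a shortest anterior path from $v$ to $S$. Among the p-trails in $A$
from $J$ to $K$, choose a shortest one and, subject to this, one minimizing
$\sum_i d(x_i)$. It is minimal and has no inner node in $S$.

Let $u=x_i$ be head-to-head, with links $\alpha,\beta$ into it from $x_{i-1}$
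and $x_{i+1}$. Take a shortest anterior path $u=c_0,\dots,c_s$ to $S$. It is
directed, and by (F3) no $c_{j-1}$ is adjacent to $c_{j+1}$. If $c_1$ were an
exit of neither link, Lemma~\ref{exit}(b) would allow us to replace $u$ by
$c_1$ and decrease the sum. So $c_s$ is a p-descendant of $\alpha$ or $\beta$,
and the p-trail is active.
\end{proof}

We turn to deciding the criterion. The pog is given by sorted adjacency lists,
so an edge can be looked up in time $O(\log n)$. The set $A$ is not determined
by $H$. However, as the last proof suggests, it is enough to decide whether
certain sets of nodes meet $A$.

The algorithm \emph{deletes} nodes that it has shown to be outside $A$; the
others are \emph{present}. Deletion only sets a flag, and adjacencies and
links still refer to all of $H$. The algorithm also \emph{confirms} nodes that
it has shown to be in $A$. At the start all nodes are present, and the nodes
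of $S$ are confirmed.

\begin{df}
A set $T$ of present nodes is \emph{sealed} if each of its nodes has an
arrowhead, and $T$ is supplied with a \emph{test} that decides in time $O(\log
n)$ whether $u\to t$, for any $u\in T$ and any present neighbour $t\notin T$
of $u$.
\end{df}

As $u$ meets no undirected edge, the test determines the end of $ut$ at $u$.
Nothing is required of edges inside $T$. The next proof uses partition
refinement with the smaller-half rule \cite{PT}. Ordered partitions of this
kind were used for transitive orientation in \cite{MS}.

\begin{lem}\label{search}
There is a procedure \Search{} that, given a non-empty sealed set $T$, either
returns a node of $T\cap A$, or fails and has then deleted all of $T$. It
never deletes a node of $A$. Successive calls on $T_1,T_2,\dots$ take total
time $O((n+m+\sum_i|T_i|)\log n)$.
\end{lem}

\begin{proof}
We keep the present nodes partitioned into \emph{blocks}, ordered from top to
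bottom. Initially there is one block. An edge between different blocks is
\emph{crossing}. Two invariants are maintained from call to call.
\begin{itemize}
\item[(B1)] For each crossing edge it is recorded whether its upper end is a
tail or an arrowhead.
\item[(B2)] If $y$ lies below the block $X$, then $y\into x$ holds for all
$x\in X$ or for none.
\end{itemize}

\emph{Refining by a sealed set $T$.} To \emph{split} a block $X$ by a
non-empty proper subset $W$, replace it by $W$ and, immediately below,
$X\setminus W$. Find the new crossing edges by scanning the adjacency lists of
the part with fewer nodes, and record their upper ends. For each $y\in
X\setminus W$ such that
\[
 W_y=\{u\in W: y\into u\}
\]
is non-empty, put the task $(y,W_y)$ in a queue.

First split every block $X$ that is cut by $T$, using $W=X\cap T$. The test of
$T$ supplies the upper ends. Then execute tasks until none is left. The task
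$(y,W_y)$ splits each block $Y$ that is cut by $W_y$, using $Y\cap W_y$.

Such a block $Y$ lies in the set $W$ from which the task arose. So for an edge
$ut$ with $u\in Y\cap W_y$ and $t\in Y\setminus W_y$, we have $t\ne y$ and
$y\into u$, but not $y\into t$. By (F2) and (F3), $u\to t$ holds exactly when
$t\notin N[y]$ and the edge is unmarked at $u$. This supplies the upper end,
so (B1) is maintained.

When the queue is empty, (B2) holds. Indeed, consider the split that separated
$y$ from the nodes of $X$. The block $X$ is contained in the set $W_y$ of that
split or is disjoint from it.

After the refinement, $T$ is a union of blocks. Every set that was split off
as an upper part is contained in $T$, so no two nodes outside $T$ have been
separated.

\medskip\noindent\textbf{Procedure \Search$(T)$:}
\begin{enumerate}
\item If $T$ contains a confirmed node, return it.
\item Refine by $T$.
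\item For each block $X\subseteq T$, from top to bottom:
 \begin{enumerate}
 \item For each $x\in X$ that is still present, let $C$ be the set of present
 children of $x$ outside $X$. If $C\ne\emptyset$, call \Search$(C)$. If this
 returns a node, confirm $x$ and return $x$.
 \item Delete the remaining nodes of $X$.
 \end{enumerate}
\item Fail.
\end{enumerate}

The arguments of the calls nested under $x$ consist of proper descendants of
$x$. So the recursion terminates, and none of these calls processes or deletes
$x$. A success makes all active calls return. By induction, a failed call
deletes its argument and leaves the surviving nodes partitioned as before.
During step 3, therefore, the blocks of $T$ change only by losing deleted
nodes.

\emph{The set $C$ can be computed.} Consider a crossing edge at $x$. If it
goes down, use (B1). If it goes up, its other end is outside $T$, since the
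higher blocks of $T$ have been deleted. The test of $T$ then applies.

\emph{The set $C$ is sealed.} Its nodes have arrowheads. Let $y\in C$, and let
$t\notin C$ be a present neighbour of $y$.
\begin{itemize}
\item If $t\notin X$ and $t\notin N[x]$, then by (F2), $y\to t$ holds exactly
when the edge is unmarked at $y$.
\item If $t\notin X$ and $t\in N[x]$, then $t$ is not a child of $x$. By (F3),
$y\to t$ is false.
\item If $t\in X$ and $y$ lies above $X$, the answer is recorded by (B1).
\item If $t\in X$ and $y$ lies below $X$, then $x\to y$ and (B2) exclude
$y\into t$. So $y\to t$ is false.
\end{itemize}
This test is used only by the call \Search$(C)$ itself, at times when all its
earlier subcalls have failed. The present nodes of $X$ then still form the
block of $x$, so the four cases can be told apart.

\emph{Correctness.} A node is confirmed only if it has a child in $A$. At step
3(b), every child of a node of $X$ is in $X$ or has been deleted. Also $X\cap
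S=\emptyset$, by step 1. An anterior path from $X$ to $S$ would be directed,
and would leave $X$ through a deleted node. By induction deleted nodes are
outside $A$, so no such path exists.

\emph{Time.} Store the blocks as segments of an array. Their order is then
available in constant time, and rearranging all blocks cut by a set costs time
proportional to the size of that set. A node is in the smaller part of a split
at most $\log_2 n$ times, so all scans cost $O((n+m)\log n)$. An edge becomes
crossing at most once. It then needs one test and contributes to at most one
task.

Each node $x$ keeps a list of the crossing edges that it has not yet examined
in step 3(a). Only these are needed to compute $C$. Indeed, children found on
an earlier occasion have been deleted, unless $x$ was confirmed, and a
confirmed node is never processed again. Each edge is thus examined at most
once from each end, and the arguments of all recursive calls have total size
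at most $m$. The remaining work of a call on $T$, including the sorting of its
blocks, is $O(|T|\log n)$.
\end{proof}

There may be many more linked pairs than edges, so links have to be handled
implicitly. Call an edge \emph{double} if both its ends are marked. A
\emph{hub} is a connected component of the graph with node set $L$ and the
double edges inside $L$. A node $x\notin L$ is \emph{attached} to a hub if it
has an edge to the hub that is marked at the hub end.

Distinct nodes outside $L$ are linked exactly when they are adjacent or
attached to a common hub. For such nodes, $x\Rightarrow u$ holds exactly when
there is an edge $xu$ marked at $u$, or $u$ has a double edge to a hub to
which $x$ is attached. We fix a rooted spanning tree in each hub, and route
links along these trees. A routed link is specified by its first and last
edges.

\begin{lem}\label{oracle}
After preprocessing in time $O(n+m)$, the following check takes time $O(\log
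n)$. Given a routed link $\alpha$ into $u$ and a neighbour $t$ of $u$, it
accepts whenever $t$ is an exit of $\alpha$, and it accepts only if $u\to t$.
\end{lem}

\begin{proof}
Let $F$ be the forest of spanning trees. For each node $t$, let $U_t$ be the
set of its neighbours $l\in L$ for which the edge $lt$ is unmarked at $l$.
Compute the components of $F[U_t]$. Flag a component if one of its nodes has
an $F$-neighbour outside $N[t]$.

This takes time $O(|N[t]|)$. The edges of $F$ inside $N[t]$ are found from the
parent pointers of the nodes of $N[t]$. A node has an $F$-neighbour outside
$N[t]$ exactly when its degree in $F$ exceeds the number of these edges at it.
Store the component of $l$ with the edge $tl$.

The check rejects if $ut$ is marked at $u$. Otherwise, if $\alpha$ is an edge
$xu$, it accepts when $x\notin N[t]$. If $\alpha=(x,l',\dots,l,u)$, possibly
with $l'=l$, it accepts in three cases:
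\begin{itemize}
\item $l\notin N[t]$;
\item $l$ belongs to a flagged component of $F[U_t]$;
\item $l$ and $l'$ belong to the same component of $F[U_t]$, and $x\notin
N[t]$.
\end{itemize}
These cases cover all positions of $w_j$ in the definition of an exit.
Conversely, in each accepting case $t$ is an exit of some marked collider path
into $u$, and Lemma~\ref{exit}(a) gives $u\to t$.
\end{proof}

The main algorithm grows a set $R$, initially $J$, and declares some of its
nodes \emph{finished}. To \emph{open} a node $y$ is to add to $R$ every node
outside $R$ that is linked to $y$, with $y$ as its \emph{predecessor}. A node
$u$ is \emph{hit} once $x\Rightarrow u$ for some finished $x$; one such routed
link is stored with $u$. For a node $z\notin L$ and a hub $h$, put
\begin{align*}
 T(z)&=\{u \text{ present and hit}: \text{there is an edge $zu$ marked at
 $u$}\},\\
 T(h)&=\{u \text{ present and hit}: \text{$u$ has a double edge to $h$}\}.
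\end{align*}

\medskip\noindent{\large\bf Separation algorithm:}

\smallskip\noindent
Take the nodes $y$ of $R$ in their order of entry. Skip $y$ if it has a
predecessor that is not finished. Otherwise do the following.
\begin{enumerate}
\item While $y$ is present and hit, and $z\Rightarrow y$ for some $z\notin R$:
 \begin{enumerate}
 \item If $T(z)\ne\emptyset$, let $T=T(z)$. Otherwise the link from $z$ into
 $y$ passes through a hub $h$; let $T=T(h)$, which contains $y$.
 \item Call \Search$(T)$. If it returns a node, open that node.
 \end{enumerate}
\item If $y$ is present, open $y$ and declare it finished.
\end{enumerate}
When no node is left, report separation if and only if $R\cap K=\emptyset$.

\begin{thm}\label{fast}
Given any pog $H$ of an ancestral graph $M$, with $n$ nodes and $m$ edges, and
disjoint sets $J,K,L$, the separation algorithm decides $I(J,K|L)_H$, and
hence $I(J,K|L)_M$, in deterministic time $O((n+m)\log n)$.
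\end{thm}

\begin{proof}
A finished node and all nodes linked to it are in $R$. In particular, all hit
nodes are in $R$.

\emph{The sets passed to \Search{} are sealed.} Let $u\in T$. Let $\alpha$ be
the stored link into $u$ from a finished node $x$. Let $\beta$ be the edge
$zu$ if $T=T(z)$, and a routed link from $z$ through $h$ into $u$ if $T=T(h)$.
As $z\notin R$, the nodes $x$ and $z$ are distinct and not linked.

Suppose that $u\to t$, where $t\notin T$ is present. If $t$ were an exit of
neither link, then by Lemma~\ref{exit}(b) it would be hit. By the same lemma
it would belong to $T(z)$ in the first case, and to $T(z)\cup T(h)=T(h)$ in
the second. This contradicts $t\notin T$. Hence, for present $t\notin T$, we
have $u\to t$ exactly when the check of Lemma~\ref{oracle} accepts for
$\alpha$ or for $\beta$. This is the required test.

Each round of step 1 deletes a node or brings $z$ into $R$, so the loop
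terminates.

\emph{Correctness.} We claim that whenever $z$ receives the predecessor $y$,
\begin{equation}\label{pred}
 y\in A\quad\text{or}\quad y\to z.
\end{equation}
This is clear if $y\in J$ or if $y$ was returned by \Search{}. Otherwise $y$
is opened in step 2 and has a finished predecessor $x$. Since $z\notin R$, the
p-trail $x,y,z$ is minimal. The node $y$ is not head-to-head on it, or the
loop of step 1 would have continued. Now Lemma~\ref{step} and induction give
(\ref{pred}).

By (\ref{pred}), the predecessor of a node of $R\cap A$ is again in $R\cap A$.
So each node of $R\cap K$ is joined to $J$ by a p-trail in $A$.

Nodes of $A$ are never deleted. Induction on the order of entry therefore
shows that every node of $R\cap A$ is finished in its turn. So every p-trail
in $A$ that starts in $J$ is eventually contained in $R$. By Lemma~\ref{inA}
and Theorem~\ref{criterion}, the answer is correct.

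\emph{Time.} When a node is first hit, scan its edges and enter it in the
appropriate lists $T(z)$ and $T(h)$. This creates $O(m)$ entries in all.
Entries for deleted nodes are dropped when they are met.

Each entry is passed to \Search{} at most once. After a failure its node is
deleted. After a success, the node $z$, or in the case of $T(h)$ every node
attached to $h$, is in $R$, so the list is never used again.
Lemma~\ref{search} thus bounds the cost of all calls by $O((n+m)\log n)$.

For each hub keep a list of its attached nodes outside $R$, with their
attaching edges, and drop nodes of $R$ when they are met. The successive nodes
$z$ in step 1 are then found in one pass over the edges of $y$. A node is
opened at most once in step 1 and once in step 2. To update the hit nodes, a
hub has to be scanned only for the first two finished nodes attached to it.
All this takes time $O(n+m)$.
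\end{proof}

Finally we compare this with the cost of orienting the pog. Wien\"obst,
Bannach and Li\'skiewicz \cite{WBL} reduced triangle detection to deciding
whether a partially directed graph extends to a dag. In the next theorem an
extension is guaranteed to exist, and the difficulty lies in finding it. The
proof uses the standard devices of random isolation \cite{VV} and recovery of
unique witnesses \cite{Seidel}.

\begin{thm}\label{hard}
Suppose that an algorithm, given the pattern of a mag with at most $n$ nodes,
computes within a known time bound $f(n)$ either a Markov equivalent mag, or
all tails and arrowheads common to the equivalence class. Then triangles in
graphs with $N$ nodes can be detected by a randomized algorithm with one-sided
error in time $O((f(7N+2)+N^2)\log^2N)$.
\end{thm}

\begin{proof}
Let $G$ have nodes $0,\dots,N-1$ and edge set $E$. Let $W_0,W_1$ be disjoint
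sets of nodes of $G$, and assume for now that at most one node of $W=W_0\cup
W_1$ lies in a triangle.

Define $M$ on nodes $s,s'$, nodes $u_i,t_i$ for $0\le i<N$, and nodes $w_k$
for $k\in W$. Give each $t_i$ and each $w_k$ two new parents that have no
other neighbours; we call them private parents. The other edges are:
\begin{itemize}
\item directed edges from $s$ and $s'$ to every $u_i$ and every $t_i$;
\item $t_i\leftrightarrow t_j$ for $i\ne j$;
\item $w_k\to u_i$ if $ik\in E$;
\item $w_k\to t_j$ if $jk\notin E$, and $w_k\leftrightarrow t_j$ if $jk\in E$
and $k\in W_1$;
\item for each ordered pair with $ij\in E$, the edge $u_i\leftrightarrow t_j$
if $i$ and $j$ have a common neighbour in $W_1$, and $u_i\to t_j$ otherwise.
\end{itemize}

\emph{$M$ is a mag.} It has no directed cycle. Every bidirected edge has an
end $t_j$, and $t_j$ has no children. The other end could be an ancestor of
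$t_j$ only through a path $w_k\to u_i\to t_j$ with $k\in W_1$ and $jk\in E$,
which the last item excludes. So $M$ is ancestral.

Consider a collider path on which every inner node is an ancestor of an end
node. No inner node is a $t_j$, so there is no bidirected edge between inner
nodes, and there is at most one inner node. Exactly one is impossible in an
ancestral graph. So $M$ is maximal.

\emph{Its pattern can be written down in time $O(N^2)$.} Every arrowhead at a
$t_j$ or a $w_k$ belongs to an unshielded collider with a private parent.
Every directed edge into $u_i$ belongs to an unshielded collider with $s$ or
$s'$. These arrowheads are marked.

It remains to consider the arrowhead at $u_i$ on an edge $u_i\leftrightarrow
t_j$. Suppose a collider path contains $v\into u_i\leftrightarrow t_j$. If
$v=t_{j'}$, then $v\leftrightarrow t_j$. Otherwise $v\to u_i$, so $v$ is an
end node of the path. In this case $v\into t_j$: the only exception would be
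$v=w_k$ with $k\in W_0$ and $ijk$ a triangle, and then both $W_0$ and $W_1$
would contain a node lying in a triangle. In either case $u_i$ can be omitted,
and the path is not minimal. So every edge $u_it_j$ is unmarked at $u_i$, and
the pattern can be constructed without knowing any triangle.

\emph{The output reveals the triangles.} Let $ijk$ be a triangle with $k\in
W$, and let $M'$ be a mag equivalent to $M$. By Theorem~\ref{zzl} it has the
same adjacencies and unshielded colliders.

If $k\in W_0$, then $w_k,u_i,t_j$ is an unshielded non-collider and $w_k\into
u_i$. So $u_it_j$ has a tail at $u_i$ in $M'$.

If $k\in W_1$, let $p$ be a private parent of $w_k$. The triple $p,w_k,t_j$ is
an unshielded collider, and $p,w_k,u_i$ is an unshielded non-collider. Hence
$t_j\into w_k\to u_i$ in $M'$. A tail at $u_i$ on $u_it_j$ would make $w_k$
anterior to $t_j$, so this end is an arrowhead.

\emph{The reduction.} For $r=1,\dots,\lceil\log_2N\rceil+1$, form $W$ by
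taking each node independently with probability $2^{-r}$. For each binary
digit, divide $W$ into $W_0,W_1$ according to that digit. Write down the pog
described above and run the given algorithm, stopping it after $f(7N+2)$
steps. For each $ij\in E$, record the digit $1$ if the output has an arrowhead
at $u_i$ on $u_it_j$, and $0$ otherwise. Check whether the number so obtained
forms a triangle with $i$ and $j$.

A triangle is reported only if there is one. Suppose that $q\ge1$ nodes lie in
triangles, and take $r$ with $2q\le2^r<4q$. Exactly one of these nodes, say
$k$, is chosen with probability $q2^{-r}(1-2^{-r})^{q-1}\ge1/8$. In that event
all inputs for this $r$ are patterns of mags, and for each triangle $ijk$ the
digits recorded for $ij$ spell $k$. A constant number of repetitions completes
the proof.
\end{proof}

\section{Discussion and Conclusions}

Theorem~\ref{criterion} corrects the central theorem of \cite{Klopotek} and
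extends it from dags to all ancestral graphs, which answers the question on
causal insufficiency raised there. It also weakens the hypothesis. Principles
II$^c$, IV and V are not needed for dags, and no counterpart of them is needed
with hidden or selection variables. The criterion applies to the pattern and
to every more informative pog.

K{\l}opotek suggested that testing separation in a pog might be easier than
orienting it first. Theorems~\ref{fast} and~\ref{hard} make this precise in
the presence of hidden variables. On dense graphs a query takes time
$O(n^2\log n)$. Orienting the pattern within this bound would give triangle
detection in time $O(n^2\log^3n)$, which is not known to be possible. Under
the conjecture that Boolean matrix multiplication has no truly subcubic
combinatorial algorithm, even a randomized one, the same holds for triangle
detection \cite{VWW}, and hence for orienting the pattern.

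The comparison is conditional on the hardness of triangle detection, whereas
Theorems~\ref{criterion} and~\ref{fast} are unconditional. The time bound does
not include the independence tests that produce the pog. The algorithm also
assumes, and does not verify, that its input is a pog of some ancestral graph.
We do not know whether the logarithmic factor can be removed.

\begin{thebibliography}{99}\small

\bibitem{AR} R.~A. Ali, T.~S. Richardson. Markov equivalence classes for
maximal ancestral graphs. \emph{Proc. UAI}, 2002.

\bibitem{ARS} R.~A. Ali, T.~S. Richardson, P. Spirtes. Markov equivalence for
ancestral graphs. \emph{Ann. Statist.} 37, 2009.

\bibitem{CM} L. Chen, J.~M. Mooij. Complete causal identification from
ancestral graphs under selection bias. arXiv:2603.26301, 2026.

\bibitem{NP} \emph{Complete causal structure identification with background
knowledge is NP-hard in the presence of latent variables}. arXiv:2612.24476,
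2026.

\bibitem{DT} D. Dor, M. Tarsi. A simple algorithm to construct a consistent
extension of a partially oriented graph. Technical Report R-185, UCLA, 1992.

\bibitem{HPM} L. Henckel, E. Perkovi\'c, M.~H. Maathuis. Graphical criteria
for efficient total effect estimation via adjustment in causal linear models.
\emph{J. R. Stat. Soc. B} 84, 2022.

\bibitem{Klopotek} M.~A. K{\l}opotek. p-d-Separation -- a concept for
expressing dependence/independence relations in causal networks.
arXiv:2006.09196, 2020.

\bibitem{MS} R.~M. McConnell, J.~P. Spinrad. Ordered vertex partitioning.
\emph{Discrete Math. Theor. Comput. Sci.} 4, 2000.

\bibitem{Meek} C. Meek. Causal inference and causal explanation with
background knowledge. \emph{Proc. UAI}, 1995.

\bibitem{PT} R. Paige, R.~E. Tarjan. Three partition refinement algorithms.
\emph{SIAM J. Comput.} 16, 1987.

\bibitem{PTKM} E. Perkovi\'c, J. Textor, M. Kalisch, M.~H. Maathuis. Complete
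graphical characterization and construction of adjustment sets in Markov
equivalence classes of ancestral graphs. \emph{J. Mach. Learn. Res.} 18, 2018.

\bibitem{RS} T.~S. Richardson, P. Spirtes. Ancestral graph Markov models.
\emph{Ann. Statist.} 30, 2002.

\bibitem{Seidel} R. Seidel. On the all-pairs-shortest-path problem in
unweighted undirected graphs. \emph{J. Comput. Syst. Sci.} 51, 1995.

\bibitem{SGS} P. Spirtes, C. Glymour, R. Scheines. Causality from probability.
In \emph{Evolving Knowledge in Natural Science and Artificial Intelligence},
Pitman, 1990.

\bibitem{VV} L.~G. Valiant, V.~V. Vazirani. NP is as easy as detecting unique
solutions. \emph{Theoret. Comput. Sci.} 47, 1986.

\bibitem{VWW} V. Vassilevska Williams, R.~R. Williams. Subcubic equivalences
between path, matrix, and triangle problems. \emph{J. ACM} 65, 2018.

\bibitem{VenP} A. Venkateswaran, E. Perkovi\'c. Towards complete causal
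explanation with expert knowledge. arXiv:2407.07338, 2024.

\bibitem{VP} T. Verma, J. Pearl. Equivalence and synthesis of causal models.
\emph{Proc. UAI}, 1990.

\bibitem{WBL} M. Wien\"obst, M. Bannach, M. Li\'skiewicz. Extendability of
causal graphical models: algorithms and computational complexity. \emph{Proc.
UAI}, PMLR 161, 2021.

\bibitem{ZLT} B. van der Zander, M. Li\'skiewicz, J. Textor. Separators and
adjustment sets in causal graphs: complete criteria and an algorithmic
framework. \emph{Artif. Intell.} 270, 2019.

\bibitem{ZhangJMLR} J. Zhang. Causal reasoning with ancestral graphs. \emph{J.
Mach. Learn. Res.} 9, 2008.

\bibitem{ZhangAI} J. Zhang. On the completeness of orientation rules for
causal discovery in the presence of latent confounders and selection bias.
\emph{Artif. Intell.} 172, 2008.

\bibitem{ZZL} H. Zhao, Z. Zheng, B. Liu. On the Markov equivalence of maximal
ancestral graphs. \emph{Sci. China Ser. A} 48, 2005.

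\end{thebibliography}
\end{document}
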